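\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator{\re}{Re}

\title{Elementary Proofs of the Representer Theorems for Support Vector
Machines in Reproducing Kernel Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give an elementary proof of the formula of Fasshauer,
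Hickernell and Ye for support vector machine solutions in the reproducing
kernel Banach spaces induced by a positive definite function. We replace the
squared distance in the classical Hilbert space argument by the gap in Young's
inequality. The resulting Pythagorean identity yields both the existence and
the form of the solutions, for every $1<p<\infty$, without any theory of
Banach spaces. We also prove their representer theorem for general uniformly
convex and smooth spaces directly from the definitions, without reflexivity or
weak compactness. The uniqueness clause of both theorems is false as
originally stated, and we determine exactly which regularization functions
make it true.
\end{abstract}

\section{Introduction}

Kernel methods for scattered data approximation and machine learning are
practical because a minimization over a function space can be reduced to
finitely many coefficients \cite{SC,Wendland}. Given training data
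$\{(x_j,y_j)\}_{j=1}^N$, a loss function $L$ and a regularization function
$R$, the support vector machine (SVM) in a normed function space $\B$ is the
problem
\begin{equation}\label{e:svm}
\min_{f\in\B}T(f),\qquad
T(f):=\sum_{j=1}^NL\bigl(x_j,y_j,f(x_j)\bigr)+R(\norm{f}).
\end{equation}
In a reproducing kernel Hilbert space the reduction takes one step. Orthogonal
projection onto the span of the kernel functions at the data points preserves
the values $f(x_j)$ and, by the theorem of Pythagoras, lowers the norm
\cite{BL,SHS}.

Building on \cite{ZXZ}, Fasshauer, Hickernell and Ye \cite{FHY} solve
\eqref{e:svm} in reproducing kernel Banach spaces (RKBSs). Their main result
has a general form and an explicit form. The general form
\cite[Theorem~4.2]{FHY} says that in a uniformly convex and smooth RKBS with
kernel $K$ a solution exists, and that its dual element is a linear
combination of $K(\cdot,x_1),\dots,K(\cdot,x_N)$. The explicit form
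\cite[Theorem~5.4]{FHY} says that in the space $\B_\Phi^p(\Rd)$ of a positive
definite function $\Phi$ the solution is
\begin{equation}\label{e:formula}
s_c(x)=(2\pi)^{-d/2}\int_{\Rd}\hat\Phi(\omega)^{p-1}
\sum_{k=1}^Nc_ke^{i(x-x_k)^T\omega}
\abs{\sum_{l=1}^Nc_le^{-ix_l^T\omega}}^{p-2}\ud\omega
\end{equation}
for some $c\in\CC^N$. Their proof of the general form uses the
Milman--Pettis theorem, an existence theorem for convex functionals on
reflexive spaces, and a lemma on minimal norm interpolation that rests on
semi-inner-products and annihilators. To pass to \eqref{e:formula} they also
need the duality, uniform convexity and smoothness of Lebesgue spaces.

Representer theorems in Banach spaces go back to \cite{MP} and now have many
proofs; see \cite{Schlegel,WX,ZZ}. The proof in \cite{Unser} uses the
Hahn--Banach theorem and duality mappings, and the one in \cite{SS} uses
Fenchel--Rockafellar duality. The shortest route known to us obtains a
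minimizer from reflexivity and then varies it along the functions that vanish
at the data points; \cite[Section~2.5]{Tang} is a recent account for the
squared loss. In these approaches existence depends on weak or weak$^*$
compactness, and \eqref{e:formula} is reached only after the duality of the
space has been established.

Here we prove both forms without these tools, and independently of each other.
Section~\ref{s:Banach} contains the definitions and a midpoint inequality,
which settles the question of uniqueness. Section~\ref{s:RKBS} proves the
general form (Theorem~\ref{t:general}). Its variational step is the usual one.
The saving is in existence, which follows from the same midpoint inequality by
an adaptation of the classical nearest point argument for uniformly convex
spaces.

The larger simplification is in Section~\ref{s:PDF}, where we prove the
explicit form (Theorem~\ref{t:explicit}). Once the space has been written out
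by Fourier inversion, we need only Young's inequality for two numbers,
dominated convergence, and the fact that a continuous coercive function on
$\CC^N$ has a minimum. We use neither the dual space of $\B_\Phi^p(\Rd)$ nor
even its completeness.

The ingredients of that proof have a long history. The gap in Young's
inequality is a Bregman distance \cite{Bregman}, and minimizing it is a
generalized projection in the sense of \cite{Alber}; see also \cite{HT}.
Solving moment problems through a finite-dimensional dual function is standard
\cite{BorweinLewis,MSSW}. The closest computation in learning theory is
\cite[Section~2.2]{SSR}, which treats the squared loss with the penalty
$\frac1p\norm{\cdot}_p^p$ in finite dimensions. Our contribution is to observe
that this projection can be constructed by calculus alone, and that it gives
existence and representation together for all $L$ and $R$.

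\begin{remark}\label{r:correction}
Both theorems of \cite{FHY} also assert that the solution is unique whenever
$L$ is convex and $R$ is convex and strictly increasing. This clause is false,
already for $R(r)=r$ (Example~\ref{ex:nonunique}). The argument there takes
$f\mapsto R(\norm{f})$ to be strictly convex, which can fail along rays. We
prove existence and representation under the original hypotheses, and the
representation holds for \emph{every} solution. We prove uniqueness when $R$
or the loss is strictly convex, and Example~\ref{ex:nonunique} shows that no
weaker condition on $R$ is enough for all convex losses. Strict convexity is
also assumed for uniqueness in \cite[Theorem~2]{Unser}.
\end{remark}

\section{Banach Spaces and Regularized Empirical Risks}\label{s:Banach}

All spaces are complex. A normed space $\B$ is \emph{strictly convex} if
$\norm{(f+g)/2}<\norm{f}$ whenever $f\ne g$ and $\norm{f}=\norm{g}$. It is
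\emph{uniformly convex} if for each $\epsilon>0$ there is a $\delta>0$ such
that unit vectors with $\norm{(f+g)/2}>1-\delta$ satisfy
$\norm{f-g}<\epsilon$. This implies strict convexity. It is \emph{smooth} if
the function $t\mapsto\norm{f+th}$ of a real variable is differentiable at $0$
for all $f\neq0$ and all $h$.

We write $\langle h,g\rangle$ for the value of a functional $g\in\B'$ at
$h\in\B$. In a smooth space, the \emph{dual element} of $f$ is the functional
$f^*\in\B'$ with $\norm{f^*}=\norm{f}$ and $\langle f,f^*\rangle=\norm{f}^2$.
Thus $0^*=0$. For $f\ne0$ the function
$t\mapsto\norm{f}\norm{f+th}-\re\langle f+th,f^*\rangle$ is nonnegative and
vanishes at $0$, so
\begin{equation}\label{e:dual}
\re\langle h,f^*\rangle
=\norm{f}\,\frac{\mathrm{d}}{\mathrm{d}t}\norm{f+th}\Big|_{t=0},
\qquad h\in\B.
\end{equation}
(This formula also shows that $f^*$ is well defined. Its right side is
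sublinear and odd in $h$, hence real-linear. It is bounded by
$\norm{f}\norm{h}$ and equals $\norm{f}^2$ at $h=f$. So it is the real part of
exactly one complex-linear functional, which has the two required properties.)

Now let $\B$ consist of functions on a set $\Omega_1$. Throughout the paper we
fix distinct points $x_1,\dots,x_N\in\Omega_1$ and values
$y_1,\dots,y_N\in\CC$, and we make the assumptions of \cite{FHY}:
\begin{itemize}
\item $L:\Omega_1\times\CC\times\CC\to[0,\infty)$ is convex in its last
variable;
\item $R:[0,\infty)\to[0,\infty)$ is convex and strictly increasing.
\end{itemize}
It follows that $L(x,y,\cdot)$ and $R$ are continuous and that $R(r)\to\infty$
as $r\to\infty$. (For continuity at $0$, note that
$R(0)\le R(r)\le(1-r)R(0)+rR(1)$ on $[0,1]$.)

Let $m:=\inf_{\B}T$. Since $T((f+g)/2)\ge m$ and the loss term is convex, we
have the \emph{midpoint inequality}
\begin{equation}\label{e:mid}
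\frac{R(\norm{f})+R(\norm{g})}{2}-R\left(\norm{\frac{f+g}{2}}\right)
\le\frac{T(f)+T(g)}{2}-m,\qquad f,g\in\B.
\end{equation}

\begin{lemma}\label{l:unique}
Suppose that $\B$ is strictly convex. Then distinct solutions of \eqref{e:svm}
have distinct norms, and there is at most one solution if
\begin{equation}\label{e:U}
R\text{ is strictly convex, or every }L(x_j,y_j,\cdot)
\text{ is strictly convex.}\tag{U}
\end{equation}
\end{lemma}

\begin{proof}
Let $f\neq g$ be solutions. By \eqref{e:mid}, the triangle inequality and the
convexity of $R$,
\[
\frac{R(\norm{f})+R(\norm{g})}{2}
\le R\left(\norm{\frac{f+g}{2}}\right)
\le R\left(\frac{\norm{f}+\norm{g}}{2}\right)
\le\frac{R(\norm{f})+R(\norm{g})}{2}.
\]
None of these inequalities can be strict. The second would be strict if
$\norm{f}=\norm{g}$, so the norms differ. The third would then be strict for a
strictly convex $R$. Since the norms differ, so do the loss terms, and
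$f(x_j)\ne g(x_j)$ for some $j$. Hence the first would be strict for strictly
convex losses.
\end{proof}

\section{Optimal Recovery in Reproducing Kernel Banach Spaces}\label{s:RKBS}

\begin{definition}[{\cite[Definition~4.1]{FHY}}]
Let $\B$ be a Banach space of functions on $\Omega_1$ whose dual $\B'$ is
identified, antilinearly and isometrically, with a space of functions on
$\Omega_2$. Then $\B$ is an RKBS with \emph{right-sided reproducing kernel}
$K:\Omega_2\times\Omega_1\to\CC$ if $K(\cdot,x)\in\B'$ and
$f(x)=\langle f,K(\cdot,x)\rangle$ for all $f\in\B$ and $x\in\Omega_1$.
\end{definition}

Point evaluations on such a space are continuous, and therefore so is $T$.
Unlike \cite{FHY}, we do not need the functions $K(\cdot,x_k)$ to be linearly
independent.

\begin{theorem}\label{t:general}
Let $\B$ be a uniformly convex and smooth RKBS with right-sided reproducing
kernel $K$. Then \eqref{e:svm} has a solution, and every solution $s$
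satisfies
\[
s^*=\sum_{k=1}^Nc_kK(\cdot,x_k)\qquad\text{for some }c\in\CC^N.
\]
Under \eqref{e:U} the solution is unique.
\end{theorem}

\begin{proof}
Choose $f_n$ with $T(f_n)\to m$. The norms $\norm{f_n}$ are bounded because
$R(\norm{f_n})\le T(f_n)$, so we may assume that $\norm{f_n}\to r$. As $R$ is
continuous and strictly increasing, \eqref{e:mid} gives
\[
\liminf_{n,k\to\infty}\norm{\frac{f_n+f_k}{2}}\ge r.
\]
If $r=0$, then $f_n\to0$. If $r>0$, the unit vectors $e_n:=f_n/\norm{f_n}$
satisfy $\norm{e_n-f_n/r}\to0$. Hence $\norm{(e_n+e_k)/2}\to1$, and $(e_n)$ is
a Cauchy sequence by uniform convexity. In both cases $(f_n)$ converges, and
its limit is a solution.

Let $s$ be any solution. If $s=0$, take $c=0$. Otherwise, let $h\in\B$ vanish
at all data points. Then $s+th$ has the same loss as $s$, so
$\norm{s+th}\ge\norm{s}$ for all real $t$. Applying \eqref{e:dual} to $h$ and
to $ih$ gives $\langle h,s^*\rangle=0$. Thus $\langle f,s^*\rangle$ is a
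linear function of the vector $(f(x_1),\dots,f(x_N))$, which ranges over a
subspace of $\CC^N$. In other words, for some $c\in\CC^N$,
\[
\langle f,s^*\rangle=\sum_{k=1}^N\overline{c_k}f(x_k)
=\Bigl\langle f,\sum_{k=1}^Nc_kK(\cdot,x_k)\Bigr\rangle,\qquad f\in\B.
\]
Uniqueness follows from Lemma~\ref{l:unique}.
\end{proof}

\section{Optimal Recovery with Positive Definite Functions}\label{s:PDF}

Let $1<p,q<\infty$ with $p^{-1}+q^{-1}=1$, and normalize the Fourier transform
by $\hat f(\omega)=(2\pi)^{-d/2}\int_{\Rd} f(x)e^{-ix^T\omega}\ud x$. As in
\cite{FHY}, let $\Phi\in\mathrm{L}_1(\Rd)\cap\mathrm{C}(\Rd)$ be positive
definite with $\hat\Phi^{\min\{p,q\}-1}\in\mathrm{L}_1(\Rd)$. The function
$\hat\Phi$ is bounded and continuous. Positive definiteness enters only
through the fact that $\hat\Phi$ is nonnegative and not identically zero
\cite[Theorem~6.11]{Wendland}.

The space $\B_\Phi^p(\Rd)$ consists of the continuous functions $f$ of at most
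polynomial growth whose distributional Fourier transform is a function with
\[
\norm{f}^q:=(2\pi)^{-d/2}\int_{\Rd}
\frac{|\hat f(\omega)|^q}{\hat\Phi(\omega)}\ud\omega<\infty.
\]
In \cite{FHY} the function $\hat\Phi$ is taken to have no zeros. We allow
zeros, with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

We first change variables. The measure
$\mathrm{d}\nu:=(2\pi)^{-d/2}\hat\Phi^{p-1}\ud\omega$ is finite, because
$\hat\Phi$ is bounded and $p\ge\min\{p,q\}$. Write $\hat f=u\hat\Phi^{p-1}$.
Since $(p-1)q=p$, the condition $\norm{f}<\infty$ says that
$u\in\mathrm{L}_q(\nu)$. Then $u\in\mathrm{L}_1(\nu)$, so $\hat f$ is
integrable, and Fourier inversion gives
\begin{equation}\label{e:model}
f(x)=\int u(\omega)e^{ix^T\omega}\ud\nu(\omega),\qquad
\norm{f}^q=\int\abs{u}^q\ud\nu.
\end{equation}
Conversely, each $u\in\mathrm{L}_q(\nu)$ defines by \eqref{e:model} a bounded
continuous function $f\in\B_\Phi^p(\Rd)$. We call $u$ the \emph{density} of
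$f$.

For $c\in\CC^N$ let
\[
P_c(\omega):=\sum_{k=1}^Nc_ke^{-ix_k^T\omega}.
\]
Exponentials with distinct frequencies are linearly independent on the
nonempty open set $\{\hat\Phi>0\}$, so $c\mapsto\norm{P_c}_{\mathrm{L}_p(\nu)}$
is a norm on $\CC^N$. The function $s_c$ in \eqref{e:formula} is the element
of $\B_\Phi^p(\Rd)$ with the bounded density $P_c\abs{P_c}^{p-2}$, read as $0$
where $P_c=0$. By \eqref{e:model},
\begin{equation}\label{e:pair}
\norm{s_c}^q=\int\abs{P_c}^p\ud\nu
\qquad\text{and}\qquad
\int u\overline{P_c}\ud\nu=\sum_{k=1}^N\overline{c_k}f(x_k).
\end{equation}

Young's inequality states that
$\frac1q\abs{w}^q+\frac1p\abs{z}^p-\re(w\overline z)\ge0$ for $w,z\in\CC$,
with equality exactly when $w=z\abs{z}^{p-2}$. Taking $w=u(\omega)$ and
$z=P_c(\omega)$ and integrating, we obtain
\begin{equation}\label{e:gap}
\Delta(f,c):=\frac1q\norm{f}^q+\frac1p\int\abs{P_c}^p\ud\nu
-\re\sum_{k=1}^N\overline{c_k}f(x_k)\ \ge\ 0,
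\end{equation}
\emph{with equality if and only if $f=s_c$}. We use $\Delta$ in place of a
squared distance and project $f$ onto the family $\{s_c:c\in\CC^N\}$.

\begin{lemma}\label{l:pyth}
For each $f\in\B_\Phi^p(\Rd)$ there is a $c\in\CC^N$ such that
$s_c(x_k)=f(x_k)$ for $k=1,\dots,N$ and
\begin{equation}\label{e:pyth}
\norm{f}^q=\norm{s_c}^q+q\,\Delta(f,c).
\end{equation}
In particular, $\norm{s_c}<\norm{f}$ unless $f=s_c$.
\end{lemma}

\begin{proof}
The function $\Delta(f,\cdot)$ is continuous on $\CC^N$, and it tends to
infinity with $c$ because $p>1$. Let $c$ be a minimizer and let $b\in\CC^N$.
The function $z\mapsto\frac1p\abs{z}^p$ on $\CC=\RR^2$ has the continuous
gradient $z\abs{z}^{p-2}$. Since $P_b$ and $P_c$ are bounded and $\nu$ is
finite, we may differentiate under the integral sign:
\begin{align*}
0=\frac{\mathrm{d}}{\mathrm{d}t}\Delta(f,c+tb)\Big|_{t=0}
&=\re\int P_c\abs{P_c}^{p-2}\overline{P_b}\ud\nu
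-\re\sum_{k=1}^N\overline{b_k}f(x_k)\\
&=\re\sum_{k=1}^N\overline{b_k}\bigl(s_c(x_k)-f(x_k)\bigr),
\end{align*}
where the last step uses \eqref{e:pair}. The choice $b_k=s_c(x_k)-f(x_k)$
shows that $s_c$ interpolates $f$. Consequently $\Delta(f,c)$ and
$\Delta(s_c,c)=0$ differ only in their first terms, and subtracting them gives
\eqref{e:pyth}.
\end{proof}

\begin{theorem}\label{t:explicit}
Let $\B=\B_\Phi^p(\Rd)$ with $1<p<\infty$. Then \eqref{e:svm} has a solution,
and every solution has the form \eqref{e:formula} for some $c\in\CC^N$. Under
\eqref{e:U} the solution is unique.
\end{theorem}

\begin{proof}
The function $c\mapsto T(s_c)$ is continuous by dominated convergence. It
tends to infinity with $c$, by $T(s_c)\ge R(\norm{s_c})$ and \eqref{e:pair}.
Hence $T$ attains a minimum on the family $\{s_c\}$. For any $f$ outside this
family, Lemma~\ref{l:pyth} provides an $s_c$ with the same loss and a smaller
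norm, so that $T(s_c)<T(f)$. The solutions of \eqref{e:svm} are therefore
exactly the minimizers of $T$ within the family.

Finally, $z\mapsto\abs{z}^q$ is strictly convex, so $\B$ is strictly convex by
\eqref{e:model}, and Lemma~\ref{l:unique} gives uniqueness.
\end{proof}

\begin{remark}
When $p=2$ we have $s_c=\sum_kc_k\Phi(\cdot-x_k)$ and
$\Delta(f,c)=\frac12\norm{f-s_c}^2$. Then \eqref{e:pyth} is the theorem of
Pythagoras, and the proof becomes the Hilbert space proof. As in that case,
the convexity of $L$ and $R$ matters only for uniqueness. The rest of the
argument applies to any nonnegative loss that is lower semicontinuous in its
last variable, and any continuous, strictly increasing and unbounded $R$.
\end{remark}

\section{Examples for Mat\'ern Functions}\label{s:Matern}

The Mat\'ern function $G_{\theta,n}$, with $\theta>0$, is determined by
$\hat G_{\theta,n}(\omega)=(\theta^2+\norm{\omega}_2^2)^{-n}$. It satisfies
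the assumptions of Section~\ref{s:PDF} when $n(\min\{p,q\}-1)>d/2$.

\begin{example}
Take $\Phi=G_{\theta,n}$, $p=4$ and $n>3d/2$. The density of $s_c$ is
$P_c\overline{P_c}P_c$, and $\hat G_{\theta,n}^3=\hat G_{\theta,3n}$.
Multiplying out in \eqref{e:model} recovers the expansion of
\cite[Section~6]{FHY},
\[
s_c(x)=\sum_{j,k,l=1}^Nc_j\overline{c_k}c_l\,G_{\theta,3n}(x-x_j+x_k-x_l).
\]
\end{example}

The next example justifies Remark~\ref{r:correction}. It applies to the
Mat\'ern functions, and equally to every $\Phi$ and $p$ of
Section~\ref{s:PDF}.

\begin{example}\label{ex:nonunique}
Let $\kappa:=\nu(\Rd)^{1/p}$. By \eqref{e:model} and H\"older's inequality,
$\abs{f(0)}\le\kappa\norm{f}$ on $\B_\Phi^p(\Rd)$. The function $g$ with
constant density $\nu(\Rd)^{-1/q}$ has $\norm{g}=1$ and $g(0)=\kappa$. For
$\Phi=G_{\theta,n}$ it is a positive multiple of $G_{\theta,(p-1)n}$.

Suppose that $R$ is not strictly convex. Then it is affine, with some slope
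$\lambda>0$, on an interval $[a,b]$ with $0\le a<b$, and convexity gives
$R(r)\ge R(b)+\lambda(r-b)$ for all $r\ge0$. Choose
\[
N=1,\qquad x_1=0,\qquad y_1=\kappa b,\qquad
L(x,y,t)=\frac{\lambda}{\kappa}\abs{y-t}.
\]
For every $f$ we have
\[
T(f)\ge\lambda(b-\norm{f})+R(\norm{f})\ge R(b),
\]
and both inequalities are equalities for $f=rg$ with $a\le r\le b$. So
\eqref{e:svm} has infinitely many solutions. For $p=2$ the space is a
reproducing kernel Hilbert space, so the example also lies in the setting of
Theorem~\ref{t:general}.
\end{example}

Thus a convex and strictly increasing $R$ guarantees uniqueness in
Theorems~\ref{t:general} and~\ref{t:explicit}, for all data and all convex
losses, if and only if it is strictly convex.

\end{document}
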